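\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\var}{var}

\title{The sharp threshold for online detection of local changes\\ in high-dimensional Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

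\begin{document}
\maketitle

\begin{abstract}
We study online detection of changes that affect small groups of nodes in a $p$-dimensional Gaussian graphical model whose pre-change graph is unknown. The existing procedure estimates the graph first and comes with sufficient conditions only. We determine when detection is possible. Each affected group has an explicit \emph{visibility}, which depends on its covariance before and after the change, on the burn-in and on the delay. Up to a factor polynomial in the window length, the change is detectable in the minimax sense exactly when the visibilities sum to more than one. For windows of length between order $\log p$ and $p^{o(1)}$, this gives the first-order trade-off between burn-in and delay, for every local pattern and for any number of affected groups up to $p^{1-\varepsilon}$. One procedure attains the threshold. It does not estimate the graph and needs no sparsity, whereas the lower bound holds already for graphs of bounded degree. For weak new edges, the shortest burn-in that costs nothing in delay is an explicit multiple of the delay, and the multiple is at most one. The lower bound combines a replacement argument with the Fock space expansion of a Poisson process.
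\end{abstract}

\section{Introduction}

A Gaussian graphical model (GGM) records conditional dependence among $p$ variables in the zero pattern of its precision matrix. When such a model is monitored over time, the events of interest are often local: a link fails, or a few variables begin to move together. Two sample sizes govern their detection. The \emph{burn-in} $N$ counts the observations available before the change, and the \emph{delay} $w$ counts those taken after it. The basic question is which pairs $(N,w)$ suffice for a given change.

Keshavarz and Michailidis \cite{KM} posed the local problem. They estimate the precision matrix, transform the new data with the estimate, and monitor the largest standardized entry of the resulting sample covariance. Their false alarm analysis assumes bounded degree, $w\gg\log^3p$ and $N\gg w\log p$. Their power bound is a sufficient condition for the test that knows the pre-change matrix. Other related work falls into two groups.

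\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (Change detection) Network-wide changes in a GGM are treated in \cite{KMA}, entrywise two-sample and change point tests in \cite{AB,CLX}, and online covariance monitoring in \cite{BCLQ,LL}. Gangrade, Nazer and Saligrama \cite{GNS} show that an edge of strength $\rho$ requires order $\rho^{-2}\log p$ observations from each regime. These results do not locate the threshold for a given local change.

\item (Detection boundaries) The sharp boundary for sparse normal means is due to Ingster \cite{I} and Donoho and Jin \cite{DJ}. It was extended to general sparse mixtures with a known null distribution in \cite{CW,K}. Closest to our problem, Chen, Qiu and Zhang \cite{CQZ} show that this curve is a lower boundary for one-sample covariance testing and attain it over a range of sparsities. Chen, Guo and Qiu \cite{CGQ} find the boundary of an entrywise two-sample thresholding test, under a mixing condition and with sample sizes much larger than $\log^5p$.
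\end{enumerate}

In our setting the sample sizes may be of order $\log p$, the changed edges may share nodes, and the unknown graph may contain many unchanged groups that resemble the changed ones. We prove the following.

\smallskip\noindent
(i) Theorem \ref{thm:main} gives matching necessary and sufficient conditions for detecting an arbitrary collection of local changes. Theorem \ref{thm:one} treats a single affected group at every false alarm level.

\smallskip\noindent
(ii) One algorithm attains both thresholds. It knows only the false alarm level and a bound on the size of a group. The graph may be dense, provided that the eigenvalues stay bounded away from zero and infinity.

\smallskip\noindent
(iii) The thresholds can be computed. If $p^\beta$ weak edges appear, the best possible delay is attained if and only if $N/w\ge\min\{1,3-4\beta\}$ in the limit (Corollary \ref{cor:edge}).

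\smallskip
The algorithm uses the method of types \cite{Cs} and the idea of screening on one sample and testing on another \cite{WR}. The lower bound has to compare two models that both contain hidden structure. We exchange the changed groups for unchanged ones, one at a time, as in Lindeberg's method, and control each exchange by the Fock space identity of Last and Penrose \cite{LP}. That identity is a known source of variance lower bounds \cite{LPS}. Expanding in latent variables and then inverting a triangular system has analogues in lower bounds for low-degree polynomials \cite{SchW,SW}; see \cite{SGSW} for testing between two planted models in that framework. Our bounds hold for all tests.

Section \ref{sec:form} introduces the model and the algorithm. The main theorems are in Section \ref{sec:main}, and Section \ref{sec:ex} evaluates them. After the remarks in Section \ref{sec:concl}, we give the proofs in Section \ref{sec:proofs}, with supporting lemmas in Appendices \ref{app:A} and \ref{app:B}.

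\subsection{Notation}

We write $[r]=\{1,\dots,r\}$, and $\wedge,\vee$ for minimum and maximum. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. A \emph{tuple} is an ordered list of distinct nodes, and $M_U$ is the principal submatrix of $M$ indexed by $U$. A symmetric matrix is \emph{$K$-bounded} if its eigenvalues lie in $[1/K,K]$. The class $\cB(d,K)$ consists of the $K$-bounded $p\times p$ matrices that, after relabeling the nodes, are block diagonal with blocks of size at most $d$.

We fix $k\in\mathbb N$, $\kappa\ge1$ and $c_0>0$. Constants $C$ depend only on $(k,\kappa,c_0)$ and may change from line to line. All statements are for $p\ge p_0(k,\kappa,c_0)$.

\section{Problem Formulation}\label{sec:form}

The observations $X_1,X_2,\dots\in\R^p$ are independent, with law $\mathcal N(0,\Sigma_0)$ up to time $t^\star$ and $\mathcal N(0,\Sigma_1)$ afterwards. The time $t^\star$ and the precision matrices $\Omega_i=\Sigma_i^{-1}$ are unknown. A detector is a sequence of decisions $\Xi_t(X_1,\dots,X_t)\in\{0,1\}$. Following \cite{KM}, we control the false alarm probability at each time. The detector has \emph{level $\alpha$} over a class of covariance matrices if $\PP(\Xi_t=1)\le\alpha$ for all $t$ whenever $\Sigma_0=\Sigma_1$ belongs to the class.

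A \emph{pattern of order $r$} is a pair $\theta=(A,B)$ of positive definite $r\times r$ matrices. It is $K$-bounded if both matrices are, and \emph{stationary} if $A=B$. For $T\subset[r]$ we put $\theta_T=(A_T,B_T)$. The pattern of a tuple $U$ is $\xi^U=((\Sigma_0)_U,(\Sigma_1)_U)$.

\begin{defn}
Let $\xi_1,\dots,\xi_s$ be patterns of order at most $k$. The pair $(\Sigma_0,\Sigma_1)$ is a \emph{local change with patterns $\xi_1,\dots,\xi_s$} if there are disjoint tuples $U_1,\dots,U_s$, called \emph{sites}, such that $\xi^{U_j}=\xi_j$ and $\Omega_1-\Omega_0$ vanishes outside $\bigcup_jU_j\times U_j$.
\end{defn}

This covers every change whose altered entries form a graph with components of at most $k$ nodes. The sites may be connected to each other, and to the remaining nodes, through unchanged edges. For one site with pattern $(A,B)$, the Schur complement formula gives $B^{-1}-A^{-1}=(\Omega_1-\Omega_0)_{U_1}$. Thus the change in the precision matrix can be read from a small marginal covariance.

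\subsection{Look-alikes and visibility}

Put $n=N+w$. For a pattern $\theta=(A,B)$ of order $r$, let $P_\theta$ be the law of an $n\times r$ matrix with independent rows, the first $N$ from $\mathcal N(0,A)$ and the last $w$ from $\mathcal N(0,B)$. Its density is $g_\theta$. The Kullback--Leibler divergence between two such laws is
\[
D(\theta\|\theta')=N\kl(A\|A')+w\kl(B\|B'),\qquad
\kl(A\|A')=\tfrac12\{\tr(A'^{-1}A)-r-\log\det(A'^{-1}A)\}.
\]
Let $\pi$ be a partition of $[r]$ with $|\pi|$ blocks. Define $J_\pi(\theta)$ as the minimum of $D(\theta\|\gamma)$ over stationary patterns $\gamma$ that are block diagonal along $\pi$. With $M=(NA+wB)/n$, the minimizer $\bar\theta^\pi$ has blocks $M_V$, $V\in\pi$, so
\begin{equation}\label{eq:J}
J_\pi(\theta)=\frac12\Big\{n\sum_{V\in\pi}\log\det M_V-N\log\det A-w\log\det B\Big\}.
\end{equation}

\begin{defn}
The \emph{look-alike number} of a pattern $\theta$ is
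\[
m(\theta)=\max_\pi\;p^{|\pi|}e^{-J_\pi(\theta)}.
\]
The \emph{visibility} of a pattern $\xi=(A,B)$ is
\[
\psi(\xi)=\max_{T:\,A_T\ne B_T}v(\xi_T),\qquad\text{where}\qquad
v(\xi)=\sup_\theta\frac{e^{-D(\theta\|\xi)}}{\sqrt{1\vee m(\theta)}}.
\]
The supremum runs over patterns of the same order as $\xi$, and $\psi(\xi)=0$ if $A=B$.
\end{defn}

An unchanged graph can contain about $p^{|\pi|}$ tuples made of $|\pi|$ independent groups, each of which displays the empirical pattern $\theta$ with probability about $e^{-J_\pi(\theta)}$. A site displays $\theta$ with probability about $e^{-D(\theta\|\xi)}$. The visibility compares this probability with the square root of the number of look-alikes.

\subsection{Detection algorithm}

The \emph{empirical pattern} of $x\in\R^{n\times r}$ is the pair of uncentered sample covariances of its first $N$ and last $w$ rows. Rounding each entry to the nearest multiple of $n^{-3}$ gives the \emph{type} of $x$. Let $Q(\theta)$ be the set of $x$ with type $\theta$. If $x\in Q(\theta)$, then the matrix $x_T$ of the columns in $T$ belongs to $Q(\theta_T)$. A type is \emph{regular} if it is $n$-bounded. For large $n$ there are at most $k(2n^4+1)^{2k^2}\le n^{9k^2}$ regular types of order at most $k$.

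\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (input $k$ and $\alpha\in(0,1)$)
\smallskip\hrule\smallskip
\noindent At time $t$, do the following for every $(N,w)$ with $N\wedge w\ge\sqrt{\log p}$ and $n+4\le t$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item From $X_{t-n-1},\dots,X_{t-2}$, compute the type of every tuple of at most $k$ nodes. For each regular type $\theta$, let $\cL(\theta)$ be the list of tuples of that type. Let $\cE(\theta)$ be the set of pairs $(u,v)$, with $u=v$ allowed, that lie in a common tuple of $\cL(\theta)$.
\item From the two observations at each end of the window, form
\[
G_1=X_{t-1}X_{t-1}^\top-X_{t-n-3}X_{t-n-3}^\top,\qquad
G_2=X_tX_t^\top-X_{t-n-2}X_{t-n-2}^\top .
\]
Let $W_\theta$ agree with $G_1$ on $\cE(\theta)$ and vanish elsewhere.
\item Set $\Xi_t=1$ if some regular type satisfies one of the conditions
\begin{align}
&\cL(\theta)\ne\emptyset\quad\text{and}\quad m(\theta)\le\alpha n^{-20k^2},\label{eq:trig1}\\
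&\langle W_\theta,G_2\rangle>n\log(e/\alpha)\,\|W_\theta\|_F.\label{eq:trig2}
\end{align}
\end{enumerate}
If no window produces an alarm, set $\Xi_t=0$.
\smallskip\hrule\medskip

Condition \eqref{eq:trig1} reacts to a type that no unchanged model is likely to produce. Condition \eqref{eq:trig2} tests a list on fresh data, and therefore does not require the null distribution of the length of the list. Each window costs $O(np^k)$ arithmetic operations, apart from sorting.

\section{Large-sample analysis of $\Xi_t$ and matching lower bounds}\label{sec:main}

We begin with the null hypothesis.

\begin{thm}\label{thm:null}
For every $\alpha\in(0,1)$, Algorithm 1 has level $\alpha$ over all $\kappa$-bounded covariance matrices.
\end{thm}

The remaining results concern windows of the following size.

\begin{assu}\label{as}
$N\wedge w\ge c_0\log p$ and $n=N+w\le p$.
\end{assu}

\begin{thm}[The threshold]\label{thm:main}
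There are constants $C_*$ and $\kappa'\ge\kappa$, depending only on $(k,\kappa,c_0)$, with the following property. Let Assumption \ref{as} hold, let $\xi_j=(A_j,B_j)$, $j\le s$, be $\kappa$-bounded patterns of order at most $k$, and put
\[
\Psi=\sum_{j=1}^s\psi(\xi_j).
\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that $s\le\sqrt p$, or that every nonzero entry of every $A_j-B_j$ has absolute value at least $n^{-3}$. If
\[
\Psi\ge n^{C_*}\log^2(e/\alpha),
\]
then for every local change with these patterns and $\kappa$-bounded $\Sigma_0,\Sigma_1$, and every $t^\star\ge N+2$, Algorithm 1 satisfies $\PP(\Xi_{t^\star+w+2}=0)\le C_*/n$.
\item Let $\Phi(X_1,\dots,X_{N+w})$ be any test of level $\alpha$ over $\cB(2k,\kappa')$. There is a local change with these patterns, with $t^\star=N$ and $\Sigma_0,\Sigma_1\in\cB(2k,\kappa')$, for which
\[
\PP(\Phi=1)\le\alpha+n^{C_*}\Big(\Psi+\frac sp\Big)+\frac{C_*}n .
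\]
\end{enumerate}
\end{thm}

\begin{rem}
Let $n=p^{o(1)}$, $\log(e/\alpha)=p^{o(1)}$ and $s\le p^{1-\varepsilon}$. Under the side condition in (a), the change is detected if $\Psi\ge p^{\varepsilon}$, and no test has nontrivial minimax power if $\Psi\le p^{-\varepsilon}$. The side condition holds automatically for a fixed set of patterns.

Theorem \ref{thm:null} and part (a) may be applied with $\kappa'$ in place of $\kappa$. Hence the threshold is the same for every class that lies between $\cB(2k,\kappa')$ and the class of all $\kappa'$-bounded matrices. The former satisfies Assumption 3.1 of \cite{KM}. In this sense, knowing that the graph is sparse does not speed up detection.
\end{rem}

\begin{rem}
We outline the proof of (b). The sites are hidden among a Poisson number of unchanged blocks of every kind. The effect of one site on the rejection probability is a sum of iterated differences, one for each subset $T$ of the site. Lemma \ref{lem:key} bounds the term of $T$ by essentially $v(\xi_T)$. The terms with $A_T=B_T$ can be too large to sum over the sites, so we cancel them by adding unchanged blocks to both hypotheses.
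\end{rem}

\subsection{A single site}

For one site $\Psi\le1$, and the false alarm level affects the threshold to first order. Define
\begin{equation}\label{eq:Gamma}
\Gamma(\xi)=\max_{T\neq\emptyset}\log\frac1{m(\xi_T)}
=\max_{T\ne\emptyset}\;\min_{\pi}\big\{J_\pi(\xi_T)-|\pi|\log p\big\},
\end{equation}
where $\pi$ runs over the partitions of $T$.

\begin{thm}\label{thm:one}
There is a constant $C_*$ with the following property. Let Assumption \ref{as} hold, let $\xi$ be a $\kappa$-bounded pattern of order at most $k$, and put $R=C_*\sqrt{\log n\,\log(p/\alpha)}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\Gamma(\xi)\ge\log(1/\alpha)+R$, then $\PP(\Xi_{t^\star+w+2}=0)\le C_*/\log n$ for every local change with pattern $\xi$ and $\kappa$-bounded $\Sigma_0,\Sigma_1$, and every $t^\star\ge N+2$.
\item If $\Gamma(\xi)\le\log(1/\alpha)-R$, then every test $\Phi$ as in Theorem \ref{thm:main}(b) has power at most $\alpha+C_*/\log n$ against some local change with pattern $\xi$, with $t^\star=N$ and $\Sigma_0,\Sigma_1\in\cB(2k,\kappa')$.
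\end{enumerate}
\end{thm}

When $n=p^{o(1)}$, the margin $R$ is $o(\log(p/\alpha))$ uniformly in $\alpha$.

\begin{rem}[Stopping rules]
Without a change, the first alarm time $\tau$ of Algorithm 1 satisfies $\PP(\tau\le t)\le\alpha t$. Conversely, any stopping rule with this property yields the test $\mathbf 1(\tau\le N+w)$ of level $n\alpha$, to which the lower bounds apply. One may also use the level $\alpha/(2t^2)$ at time $t$, which gives $\PP(\tau<\infty)\le\alpha$. For $t^\star+w=p^{o(1)}$ this leaves the thresholds unchanged to first order.
\end{rem}

\section{Delay and burn-in in selected scenarios}\label{sec:ex}

Let $p\to\infty$. We call a change \emph{detectable} if the miss probability in part (a) of the relevant theorem tends to zero. We call it \emph{undetectable} if the power in part (b) is at most $\alpha+o(1)$.

\begin{cor}[Any fixed pattern]\label{cor:fixed}
Let all sites have the same fixed pattern $\xi=(A,B)$, with $A\ne B$. Let $N\sim a\log p$ and $w\sim b\log p$, with $a,b>0$. Write $\tilde D,\tilde J_\pi$ for $D,J_\pi$ with $(a,b)$ in place of $(N,w)$, and set
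\begin{align*}
c^\star(a,b)&=\max_{T\neq\emptyset}\min_\pi\{\tilde J_\pi(\xi_T)-|\pi|\},\\
\beta^\star(a,b)&=\min_{T:\,A_T\ne B_T}\ \min_\theta\Big\{\tilde D(\theta\|\xi_T)+\tfrac12\max_\pi\big(|\pi|-\tilde J_\pi(\theta)\big)_+\Big\}.
\end{align*}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $s=1$ and $\alpha=p^{-c+o(1)}$, with $c\ge0$. The change is detectable if $c^\star>c$ and undetectable if $c^\star<c$.
\item Let $s=p^{\beta+o(1)}$ with $0<\beta<1$, and let $\log(e/\alpha)=p^{o(1)}$. The change is detectable if $\beta^\star<\beta$ and undetectable if $\beta^\star>\beta$.
\end{enumerate}
In either case, if equality holds at $(a,b)$, then the change is detectable at $(\lambda a,\lambda b)$ for every $\lambda>1$ and undetectable there for every $0<\lambda<1$.
\end{cor}

Consider now a new edge between two nodes of unit variance,
\begin{equation}\label{eq:edge}
A=I_2,\qquad B=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.
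\end{equation}
For the two partitions of $\{1,2\}$, Eq.~\eqref{eq:J} gives
\[
J_{1|2}=-\frac w2\log(1-\rho^2),\qquad J_{12}=J_{1|2}+\frac n2\log\Big(1-\frac{w^2\rho^2}{n^2}\Big).
\]
For one site and $\alpha=p^{-o(1)}$, the conditions for detection are, to first order, $J_{1|2}>2\log p$ and $J_{12}>\log p$. If $N=w$, then $J_{12}\ge J_{1|2}/2$, because $(1-\rho^2/4)^4\ge1-\rho^2$. For fixed $\rho$, the optimal delay is therefore
\[
w\sim\frac{4\log p}{-\log(1-\rho^2)},
\]
and a burn-in of the same length suffices to attain it. For weak edges we can also say how much burn-in is necessary.

\begin{cor}[Weak edges]\label{cor:edge}
Let all sites have the pattern \eqref{eq:edge}, with $\rho\to0$ and $\rho=p^{-o(1)}$. Let $N\sim2a\rho^{-2}\log p$ and $w\sim2b\rho^{-2}\log p$, with $a,b>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $s=1$ and $\alpha=p^{-c+o(1)}$. The change is detectable if
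\[
b>2+c\qquad\text{and}\qquad\frac{ab}{a+b}>1+c,
\]
and undetectable if either inequality is strictly reversed.
\item Let $s$ and $\alpha$ be as in Corollary \ref{cor:fixed}(b), and put
\[
b_\beta=\begin{cases}(\sqrt2-\sqrt\beta)^2,&\beta\le1/2,\\ 1-\beta,&\beta\ge1/2,\end{cases}
\qquad\quad r_\beta=\min\{1,\,3-4\beta\}.
\]
If $b<b_\beta$, the change is undetectable for every $a$. If $b>b_\beta$ and $a/b\ge r_\beta$, it is detectable. For each ratio $a/b<r_\beta$ there is $\delta>0$ such that it is undetectable whenever $b<b_\beta+\delta$.
\end{enumerate}
For the deletion of edges, the same statements hold with $a$ and $b$ interchanged.
\end{cor}

\begin{rem}
The curve $b_\beta$ is the boundary of \cite{I,DJ} for $p^2$ coordinates. The boundary of the two-sample test in \cite{CGQ} is expressed through $Nw/(N+w)$ and requires at least $ab/(a+b)\ge b_\beta$. At $N=w$ this is twice the sample size in Corollary \ref{cor:edge}. The gain arises because only $p^{1+o(1)}$ pairs in a well-conditioned model can have a correlation of order $\rho$. A new edge must pay the two-sample price only against those pairs.
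\end{rem}

\begin{rem}
Larger sites bring in the rest of Eq.~\eqref{eq:Gamma}. Let $A=I$ and $B=I+\rho H$, where $H$ is the adjacency matrix of a graph, and use the scaling of Corollary \ref{cor:edge}. An edge of $H$ contributes $b$ to $J_\pi/\log p$ if it joins two blocks of $\pi$, and $ab/(a+b)$ if it lies inside a block. For $c=0$ and $a\to\infty$, the critical $b$ tends to $\min_T|T|/e(T)$, where $e(T)$ counts the edges of $H$ inside $T$. This is the density that governs the appearance of $H$ in a random graph \cite{Bo}. A new $k$-clique is thus detected $k-1$ times faster than a single edge of the same strength.
\end{rem}

\section{Concluding Remarks}\label{sec:concl}

The detectability of a local change is determined by the small covariance matrices of its sites, and can be decided without learning the graph. Some limits of this result should be kept in view. The thresholds are minimax over the graph that surrounds the sites, and a particular graph may be easier. The sites have bounded size, and the cost of Algorithm 1 grows as $p^k$. The two sides of our bounds meet when $n=p^{o(1)}$, which includes the polylogarithmic windows recommended in \cite{KM} but not polynomial ones. Finally, the powers of $n$ in the algorithm were chosen to keep the proofs short. We make no claim about its performance at moderate $p$.

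\section{Proofs}\label{sec:proofs}

Fix $(N,w)$. A pattern $(A,B)$ is \emph{active} if some entry of $A-B$ has absolute value at least $n^{-3}$, and \emph{quiet} otherwise. We apply the same words to a tuple $U$ through its pattern $\xi^U$. For a regular type $\theta$, define
\begin{equation}\label{eq:nu}
\nu(\theta)=\max_{\mathcal F}\sum_{U\in\mathcal F}e^{-D(\theta\|\xi^U)},
\end{equation}
where $\mathcal F$ runs over the families of pairwise disjoint active tuples whose length is the order of $\theta$. If $\xi=(A,B)$ is quiet and $\kappa$-bounded, then Lemma \ref{lem:types}(b) and the one-block partition give
\begin{equation}\label{eq:quiet}
e^{-D(\theta\|\xi)}\le2e^{-D(\theta\|(A,A))}\le2m(\theta)/p .
\end{equation}
We call two distinct nodes $u,v$ \emph{linked} if $|(\Sigma_0)_{uv}|\vee|(\Sigma_1)_{uv}|\ge n^{-3}$. Each row of a $\kappa$-bounded matrix has Euclidean norm at most $\kappa$, so each node is linked to at most $2\kappa^2n^6$ others.

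\begin{proof}[Proof of Theorem \ref{thm:null}]
Fix $t$ and $(N,w)$. Without a change $\nu\equiv0$, and Lemma \ref{lem:count} gives $\E|\cL(\theta)|\le Cn^{6k}m(\theta)$. Hence \eqref{eq:trig1} holds for some type with probability at most
\[
n^{9k^2}\cdot Cn^{6k}\cdot\alpha n^{-20k^2}\le C\alpha n^{-5}.
\]
The matrix $G_2$ is independent of $W_\theta$. Given $W_\theta$, the variable $\langle W_\theta,G_2\rangle$ is the difference of two Gaussian quadratic forms with the same mean. By the Hanson--Wright inequality \cite{RV}, for $Z\sim\mathcal N(0,\Sigma_0)$, symmetric $W$ and $y\ge1$,
\[
\PP\big(|Z^\top WZ-\E Z^\top WZ|>y\|W\|_F\big)\le2e^{-y/C}.
\]
So \eqref{eq:trig2} has probability at most $4e^{-n\log(e/\alpha)/C}\le4\alpha e^{-n/C}$ for each type, and at most $\alpha n^{-5}$ in total. There are fewer than $n$ windows of length $n$, and $\sum_{n\ge2\sqrt{\log p}}C\alpha n^{-4}\le\alpha$ for large $p$.
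\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Consider the window $(N,w)$ at time $t^\star+w+2$. The data of a tuple $U$ in step 1 have law $P_{\xi^U}$. The matrices $G_1,G_2$ are independent of these data and of each other, and have mean $\Delta=\Sigma_1-\Sigma_0$. The constants $C$ below do not depend on $C_*$.

\begin{claim}\label{cl:1}
There is a regular type $\theta'$ with $\nu(\theta')\ge n^{-C}\sqrt\Psi\,\sqrt{1\vee\E|\cL(\theta')|}$.
\end{claim}

For each $j$ with $\psi(\xi_j)>0$, choose a subset $T_j$ attaining $\psi(\xi_j)$. Lemma \ref{lem:types}(d) provides a regular type $\theta_j$ with
\[
\psi(\xi_j)\le4e^{-D(\theta_j\|(\xi_j)_{T_j})}\big/\sqrt{1\vee m(\theta_j)}.
\]
If $(\xi_j)_{T_j}$ is quiet, the right side is at most $4\sqrt{2/p}$ by Eq.~\eqref{eq:quiet}. By assumption such $j$ exist only when $s\le\sqrt p$, so they contribute at most $6\le\Psi/2$ to $\Psi$. The remaining $j$ give disjoint active tuples. Grouping them by the value of $\theta_j$, we find a regular type $\theta$ with
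\begin{equation}\label{eq:pigeon}
\nu(\theta)\ge n^{-C}\Psi\sqrt{1\vee m(\theta)}.
\end{equation}

Suppose first that $\nu(\theta_V)\le m(\theta_V)$ for every nonempty $V$. Then Lemma \ref{lem:count} gives $\E|\cL(\theta)|\le n^Cm(\theta)$, and $\theta'=\theta$ works because $\Psi\ge1$.

Otherwise, let $V$ be a minimal set with $\nu(\theta_V)>m(\theta_V)$, and put $\theta'=\theta_V$. By minimality, Lemma \ref{lem:count} gives $\E|\cL(\theta')|\le n^C\nu(\theta')$. Take a family attaining $\nu(\theta)$ and restrict its tuples to the positions in $V$. Restriction does not increase divergences, and it leaves at most $p$ disjoint tuples. Separating the active ones from the quiet ones and using Eq.~\eqref{eq:quiet}, we obtain
\[
\nu(\theta)\le\nu(\theta')+2m(\theta')\le3\nu(\theta').
\]
Thus $\nu(\theta')\ge n^{-C}\Psi$ by Eq.~\eqref{eq:pigeon}, and Claim \ref{cl:1} follows.

\begin{claim}\label{cl:2}
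Let $\cE=\cE(\theta')$, and let $\Delta_\cE$ be $\Delta$ with its entries outside $\cE$ set to zero. With probability at least $1-C/n$, the set $\cE$ is nonempty and $\|\Delta_\cE\|_F^2\ge n^3\log(e/\alpha)\sqrt{|\cE|}$.
\end{claim}

Let $\mathcal F$ attain $\nu(\theta')$, and put $Y=|\mathcal F\cap\cL(\theta')|$. Lemma \ref{lem:types}(a) gives $\E Y\ge n^{-C}\nu(\theta')$, which is at least $n^7$ when $C_*$ is large. Each $U\in\mathcal F$ has a link to at most $Cn^6$ other members of $\mathcal F$. If there is no link between $U$ and $U'$, the pattern of their concatenation is entrywise within $n^{-3}$ of the direct sum $\xi^U\oplus\xi^{U'}$. By Lemma \ref{lem:types}(b), the probability that both have type $\theta'$ is then at most $e^{C/n}$ times the product of the two probabilities. Therefore
\[
\var Y\le Cn^6\,\E Y+\frac Cn(\E Y)^2 .
\]
By the inequalities of Chebyshev and Markov, with probability at least $1-C/n$ we have
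\[
Y\ge\tfrac12\E Y\qquad\text{and}\qquad|\cE|\le k^2n\,(1\vee\E|\cL(\theta')|).
\]
The tuples in $\mathcal F$ are disjoint and active, so $\|\Delta_\cE\|_F^2\ge n^{-6}Y$. Claim \ref{cl:1} now yields $\|\Delta_\cE\|_F^2\ge n^{-C}\sqrt{\Psi|\cE|}$. This proves Claim \ref{cl:2} for large $C_*$.

Finally, condition on data from step 1 for which Claim \ref{cl:2} holds, and write $W=W_{\theta'}$. For every fixed symmetric $H$ we have $\var\langle H,G_i\rangle\le4\kappa^2\|H\|_F^2$. It follows that $\E\|W\|_F^2\le C|\cE|$, and that $\langle W,G_2\rangle$ has mean $\|\Delta_\cE\|_F^2$ and variance at most
\[
4\kappa^2\big(\E\|W\|_F^2+\|\Delta_\cE\|_F^2\big)\le C|\cE|.
\]
With probability at least $1-C/n^2$, we thus have $\|W\|_F\le n\sqrt{|\cE|}$ and
\[
\langle W,G_2\rangle\ge\|\Delta_\cE\|_F^2-n\sqrt{|\cE|}>n^2\log(e/\alpha)\sqrt{|\cE|}.
\]
On this event \eqref{eq:trig2} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
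Take $\kappa'$ from Lemma \ref{lem:types}(c). We regard a data matrix as the multiset of its columns, and write $+$ for the union of multisets. A \emph{block with pattern $\xi$} is a matrix with law $P_\xi$. Let $\eta$ be the Poisson background of Appendix \ref{app:B}. It is a union of independent blocks with stationary $\kappa'$-bounded patterns of order at most $2k$, and $\E|\eta|\le2kp/n$.

Given a multiset $\zeta$ of at most $p$ vectors in $\R^n$, append $p-|\zeta|$ independent $\mathcal N(0,I_n)$ vectors and put the $p$ columns in uniformly random order. Let $F_\Phi(\zeta)$ be the probability that $\Phi$ rejects on these data. Put $F_\Phi(\zeta)=0$ if $|\zeta|>p$.

Suppose that $\zeta$ is a union of independent blocks with prescribed $\kappa$-bounded patterns of order at most $k$, that it is independent of $\eta$, and that $|\zeta|\le p/2$. Condition on the number of background blocks of each kind and on the order of the columns. If $|\eta|+|\zeta|\le p$, the data then come from a model with $\Sigma_0,\Sigma_1\in\cB(2k,\kappa')$ and $t^\star=N$. Since $\PP(|\eta|>p/2)\le4k/n$, we obtain two facts.
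\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If all the patterns in $\zeta$ are stationary, then $\E F_\Phi(\eta+\zeta)\le\alpha$.
\item If they consist of $\xi_1,\dots,\xi_s$ and stationary patterns, then $\Phi$ has power at most $\E F_\Phi(\eta+\zeta)+4k/n$ against some local change of the kind required in the theorem.
\end{enumerate}

For a pattern $\xi$ of order $r$, define operators on bounded measurable functions of multisets by
\[
(S_\xi F)(\zeta)=\E F(\zeta+x),\qquad
(\partial_\xi F)(\zeta)=\sum_{T\subset[r]}(-1)^{r-|T|}\,\E F(\zeta+x_T),\qquad x\sim P_\xi .
\]
All these operators commute, and
\begin{equation}\label{eq:ops}
S_\xi=1+\sum_{\emptyset\ne T\subset[r]}\partial_{\xi_T},\qquad\partial_\xi\partial_{\xi'}=\partial_{\xi\oplus\xi'} .
\end{equation}
Put $\|O\|_*=\sup_{|F|\le1}|\E(OF)(\eta)|$. Then $\|OS_\xi\|_*\le\|O\|_*$ and $\|O\partial_\xi\|_*\le2^r\|O\|_*$. For $\kappa$-bounded $\xi$ of order at most $2k$, Lemma \ref{lem:key}(b) gives
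\begin{equation}\label{eq:star}
\|\partial_\xi\|_*\le n^C\{v(\xi)+1/p\}.
\end{equation}

\begin{claim}\label{cl:3}
For every $\kappa$-bounded pattern $\xi=(A,B)$ of order at most $k$, there are operators $S^+$ and $S^-$, each a product of at most $4^k$ operators $S_{\xi_V}$ with $\xi_V$ stationary, such that
\[
\|S_\xi S^--S^+\|_*\le n^C\{\psi(\xi)+1/p\}.
\]
\end{claim}

Let $\cI=\{T\ne\emptyset:A_T=B_T\}$. This family is closed under taking nonempty subsets. For $V\in\cI$, define the integer
\[
c_V=\sum_{T'\in\cI,\;T'\supset V}(-1)^{|T'|-|V|}.
\]
Interchanging the sums shows that $\sum_{V\in\cI,\,V\supset T}c_V=1$ for every $T\in\cI$. Let $c_V^+$ and $c_V^-$ be the positive and negative parts of $c_V$, and put $S^\pm=\prod_{V\in\cI}(S_{\xi_V})^{c_V^\pm}$.

By Eq.~\eqref{eq:ops}, $S_\xi S^--S^+$ is a polynomial in the operators $\partial_{\xi_T}$, with degree and coefficients bounded in terms of $k$. Its constant term is zero. For $T\in\cI$, the coefficient of $\partial_{\xi_T}$ is $1-\sum_{V\supset T}c_V=0$. Every remaining monomial therefore has a factor of one of two kinds.

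The first kind is $\partial_{\xi_T}$ with $T\notin\cI$, for which $v(\xi_T)\le\psi(\xi)$. The second is $\partial_{\xi_T}\partial_{\xi_{T'}}=\partial_\gamma$, with $T,T'\in\cI$ and $\gamma=\xi_T\oplus\xi_{T'}$. The pattern $\gamma$ is stationary and has two diagonal blocks. Hence $m(\theta)\ge p^2e^{-D(\theta\|\gamma)}$ for every $\theta$, and so $v(\gamma)\le1/p$. Claim \ref{cl:3} follows from Eq.~\eqref{eq:star}.

Apply Claim \ref{cl:3} to each site, and exchange the factors one at a time. This gives
\[
\Big\|\prod_{j=1}^sS_{\xi_j}S_j^--\prod_{j=1}^sS_j^+\Big\|_*
\le\sum_{j=1}^s\|S_{\xi_j}S_j^--S_j^+\|_*\le n^C\Big(\Psi+\frac sp\Big).
\]
Each product adds at most $k(1+4^k)s$ columns. We may assume that this is at most $p/2$, since otherwise the bound in the theorem exceeds one. Evaluate both products at $F_\Phi$. Fact (F2) applies to the first and (F1) to the second, which completes the proof.
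\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Put $L=\log(1/\alpha)$. For nonempty $T$, call a type $\theta$ \emph{typical} if it is $\kappa'$-bounded and $\|\theta-\xi_T\|^2\le\log n$, in the norm of Appendix \ref{app:A}. By Lemma \ref{lem:types}(c), the type of $x\sim P_{\xi_T}$ is typical with probability at least $1-C/\log n$. Suppose that $\theta$ is typical and that one of $J_\pi(\theta)$, $J_\pi(\xi_T)$ is at most $L+k\log p+20k^2\log n$. Since $n\le p$, Lemma \ref{lem:lip} gives
\begin{equation}\label{eq:close}
|J_\pi(\theta)-J_\pi(\xi_T)|\le C\sqrt{\log n\,\log(p/\alpha)}\le R/2
\end{equation}
for large $C_*$. Note also that $R\ge C_*\log n$.

(a) Let $T$ attain the maximum in Eq.~\eqref{eq:Gamma}, so that $J_\pi(\xi_T)\ge L+|\pi|\log p+R$ for all $\pi$. By Eq.~\eqref{eq:close}, a typical $\theta$ satisfies $J_\pi(\theta)\ge L+|\pi|\log p+20k^2\log n$ for all $\pi$. This says that $m(\theta)\le\alpha n^{-20k^2}$. Hence \eqref{eq:trig1} holds whenever the part $T$ of the site has a typical type.

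(b) For every $T$ there is a partition with $J_\pi(\xi_T)\le L+|\pi|\log p-R$. By Eq.~\eqref{eq:close}, every typical $\theta$ satisfies $m(\theta)\ge\alpha e^{R/2}\ge\alpha n^{C_*/2}$. Apply Lemma \ref{lem:key}(a) to $F=F_\Phi$, with $f$ as defined there. Since $0\le F\le1$, fact (F1) gives $\var F(\eta)\le\E F(\eta)\le\alpha$. We sum over the at most $n^C$ typical types, using Lemma \ref{lem:types}(a), and use $|f|\le2^k$ elsewhere. For large $C_*$,
\[
\int|f|\,dP_{\xi_T}\le n^{C-C_*/4}+\frac C{\log n}\le\frac{C+1}{\log n}.
\]
For $x\sim P_\xi$ it follows that
\[
\E F(\eta+x)=\E F(\eta)+\sum_{T\ne\emptyset}\int f\,dP_{\xi_T}\le\alpha+\frac C{\log n}.
\]
Fact (F2) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
By Eq.~\eqref{eq:J}, $\Gamma(\xi)/\log p\to c^\star$. As in the proof of Lemma \ref{lem:types}(d), the optimizations defining $v(\xi_T)$ and $\beta^\star$ may be restricted to a fixed compact set of patterns. On that set $D/\log p\to\tilde D$ and $J_\pi/\log p\to\tilde J_\pi$ uniformly, so $\psi(\xi)=p^{-\beta^\star+o(1)}$. Parts (a) and (b) now follow from Theorems \ref{thm:one} and \ref{thm:main}.

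For the last statement, it suffices to show that $c^\star(a,b)\ge c$ implies $c^\star(\lambda a,\lambda b)>c$, and that $\beta^\star(a,b)\le\beta$ implies $\beta^\star(\lambda a,\lambda b)<\beta$, for all $(a,b)$ and $\lambda>1$. The first implication holds because, for the maximizing $T$, every $\tilde J_\pi(\xi_T)$ is positive and is multiplied by $\lambda$.

For the second, let $(T,\theta)$ attain $\beta^\star(a,b)$. Write $d(\theta)=\tilde D(\theta\|\xi_T)$ and $\ell_\gamma(\theta)=\tilde D(\theta\|\gamma)-d(\theta)$. The objective equals
\[
d(\theta)\vee\sup_{\pi,\gamma}\tfrac12\{d(\theta)+|\pi|-\ell_\gamma(\theta)\},
\]
where $\gamma$ is stationary and block diagonal along $\pi$. Put $\theta'=\xi_T+(\theta-\xi_T)/\lambda$. By strict convexity, $\lambda d(\theta')<d(\theta)$ unless both sides vanish. In either case $\lambda d(\theta')<\beta$. Since $\ell_\gamma$ is affine,
\[
\lambda\ell_\gamma(\theta')=\ell_\gamma(\theta)+(\lambda-1)\tilde D(\xi_T\|\gamma)\ge\ell_\gamma(\theta)+(\lambda-1)\tilde J_{\{T\}}(\xi_T).
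\]
The last term is positive because $A_T\ne B_T$. So the objective for $(\lambda a,\lambda b)$ at $\theta'$ is less than $\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:edge}]
Here $n=p^{o(1)}$ and $\rho\ge n^{-3}$, and only $T=\{1,2\}$ has $A_T\ne B_T$. Since $v(\xi)\ge1/p$, we need only consider $\theta$ with $D(\theta\|\xi)\le2\log p$. Such patterns have the form
\[
\theta=\left(I+\rho\begin{pmatrix}u_1&x\\x&u_2\end{pmatrix},\ I+\rho\begin{pmatrix}u_1'&y\\y&u_2'\end{pmatrix}\right)
\]
with bounded $u,u',x,y$. We use the expansion $\kl(I+\rho H\|I+\rho H')=\rho^2\|H-H'\|_F^2/4+O(\rho^3)$. Put
\[
z=(\sqrt a\,x,\sqrt b\,y),\qquad z_0=(0,\sqrt b),\qquad e=\frac{(-\sqrt b,\sqrt a)}{\sqrt{a+b}},\qquad q=\frac{ab\,|u-u'|^2}{2(a+b)}.
\]
Up to uniform $o(1)$ terms,
\[
\frac{D(\theta\|\xi)}{\log p}=|z-z_0|^2+\frac{a|u|^2+b|u'|^2}2,\qquad
\frac{J_{1|2}(\theta)}{\log p}=|z|^2+q,\qquad
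\frac{J_{12}(\theta)}{\log p}=\langle z,e\rangle^2+q .
\]
At $\theta=\xi$, the last two quantities are $b$ and $ab/(a+b)$. A singleton $T$ contributes $-\log p$ to Eq.~\eqref{eq:Gamma}. Theorem \ref{thm:one} gives (a).

For (b), note that $q\le(a|u|^2+b|u'|^2)/2$, so $u=u'=0$ is optimal. Hence $\psi(\xi)=p^{-\varphi+o(1)}$, where
\[
\varphi=\min_{z\in\R^2}\Big\{|z-z_0|^2+\tfrac12\max\big(0,\;2-|z|^2,\;1-\langle z,e\rangle^2\big)\Big\}.
\]
Drop the third term of the maximum. The objective becomes strictly convex, and for $b\le2$ it has the unique minimizer $z^\star=(0,\,2\sqrt b\wedge\sqrt2)$. Its value there is $1-b$ for $b\le1/2$ and $(\sqrt2-\sqrt b)^2$ for $b\ge1/2$. This value is strictly decreasing in $b$ and equals $\beta$ at $b_\beta$. Thus $\varphi>\beta$ for $b<b_\beta$.

At $b=b_\beta$, we have $\varphi=\beta$ if and only if the dropped term does not increase the objective at $z^\star$, that is,
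\[
1-|z^\star|^2\frac a{a+b}\le2-|z^\star|^2 .
\]
This reads $a/b\ge1$ if $b\ge1/2$, and $a/b\ge4b-1=3-4\beta$ otherwise. In both cases it is $a/b\ge r_\beta$.

Now fix $a/b$, which fixes $e$. If $a/b<r_\beta$, then $\varphi>\beta$ at $b_\beta$, and by continuity also slightly above it. If $a/b\ge r_\beta$ and $b>b_\beta$, take $z=(0,|z^\star|\vee\sqrt b)$, with $z^\star$ computed at $b_\beta$. Because $\sqrt{b_\beta}<|z^\star|$, the first term of the objective strictly decreases, and the maximum does not increase. Thus $\varphi<\beta$, and Theorem \ref{thm:main} gives (b).

The statement on deletion follows because $\Gamma$ and $\psi$ are invariant under exchanging $(N,A)$ with $(w,B)$.
\end{proof}

\appendix
\section{Auxiliary technical results}\label{app:A}

Lemma \ref{lem:types} collects estimates for types. Lemma \ref{lem:lip} controls the fluctuations of $J_\pi$, and Lemma \ref{lem:count} bounds the lengths of the lists in Algorithm 1. All patterns here have order at most $2k$, and $N\wedge w\ge\sqrt{\log p}$. For a pair of matrices we write $\|(A,B)\|^2=N\|A\|_F^2+w\|B\|_F^2$.

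\begin{lem}\label{lem:types}
In (a) and (b), let $\theta$ be a regular type. In (c) and (d), let Assumption \ref{as} hold and let $\xi$ be $\kappa$-bounded.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\xi$ is $n$-bounded, then $\frac12e^{-D(\theta\|\xi)}\le g_\xi/g_\theta\le2e^{-D(\theta\|\xi)}$ on $Q(\theta)$, and
\[
n^{-C}e^{-D(\theta\|\xi)}\le P_\xi(Q(\theta))\le2e^{-D(\theta\|\xi)}.
\]
\item Let $\xi,\xi'$ be $\kappa$-bounded and entrywise within $n^{-3}$ of each other. Then $|D(\theta\|\xi)-D(\theta\|\xi')|\le C/n$. Also, $|\log g_\xi(x)-\log g_{\xi'}(x)|\le C/n$ whenever the diagonal entries of the empirical pattern of $x$ are at most $2n$.
\item There is $\kappa'\ge\kappa$, depending only on $(k,\kappa,c_0)$, such that the type $\hat\theta$ of $x\sim P_\xi$ is $\kappa'$-bounded with probability at least $1-1/p$. Moreover $\E\|\hat\theta-\xi\|^2\le C$.
\item There is a regular type $\theta$ with $v(\xi)\le4e^{-D(\theta\|\xi)}/\sqrt{1\vee m(\theta)}$.
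\end{enumerate}
\end{lem}

\begin{proof}
The function $\ell=D(\cdot\|\xi')-D(\cdot\|\xi)$ is affine, and its value at the empirical pattern of $x$ is $\log g_\xi(x)-\log g_{\xi'}(x)$.

(a) Take $\xi'=\theta$. The linear coefficients of $\ell$ are at most $Cn^2$ in absolute value. On $Q(\theta)$, the log-ratio therefore differs from $\ell(\theta)=-D(\theta\|\xi)$ by at most $C/n$. It remains to show that $P_\theta(Q(\theta))\ge n^{-C}$. Write $\theta=(A,B)$. By the Wishart formula, the first sample covariance has density
\[
\frac{(N/2)^{Nr/2}e^{-Nr/2}}{\Gamma_r(N/2)}\,(\det\hat A)^{-(r+1)/2}\,e^{-N\kl(\hat A\|A)},
\]
where $\Gamma_r$ is the multivariate gamma function. The first factor is at least $1/C$ by Stirling's formula. On the rounding cell of $A$ we have $\|A^{-1/2}\hat AA^{-1/2}-I\|_F\le Cn^{-2}$, so $N\kl(\hat A\|A)\le1$ and $\det\hat A\le(2n)^r$. The cell has volume $n^{-3r(r+1)/2}$, and hence probability at least $n^{-C}$. The second sample covariance is independent of the first and is treated in the same way.

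(b) All coefficients of $\ell$, including the constant term, are at most $Cn^{-2}$ in absolute value. The entries of its argument are at most $2n$ in absolute value.

(c) Let $\xi=(A,B)$ and $Z=NA^{-1/2}\hat AA^{-1/2}$. Then $\lambda_{\max}(Z)\le\tr Z\sim\chi^2_{Nr}$. Also $\lambda_{\min}(Z)^{-1}\le\sum_i(Z^{-1})_{ii}$, where $1/(Z^{-1})_{ii}\sim\chi^2_{N-r+1}$. Chernoff's bound shows that $(ye^{1-y})^{d/2}$ bounds $\PP(\chi^2_d\ge yd)$ for $y>1$, and $\PP(\chi^2_d\le yd)$ for $y<1$. Since $N\ge c_0\log p$, there is a constant $K$ such that $\hat A$ is $K$-bounded with probability at least $1-1/(2p)$. The same holds for $\hat B$, and after rounding both are $2K$-bounded. The moment bound holds because the entries of $\hat A$ and $\hat B$ have variances at most $2\kappa^2/N$ and $2\kappa^2/w$.

(d) The choice $\theta=\xi$ shows that $v(\xi)\ge p^{-k}$. A pattern that attains half of the supremum therefore has $D(\theta\|\xi)\le(k+1)\log p$. Both of its $\kl$ terms are at most $(k+1)/c_0$, so it is $K$-bounded for a constant $K$. Rounding it gives a regular type, and changes $D(\cdot\|\xi)$ and every $J_\pi$ by at most $Cn^{-2}$.
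\end{proof}

\begin{lem}\label{lem:lip}
If $\theta,\theta'$ are $\kappa'$-bounded, then $\big|\sqrt{J_\pi(\theta)}-\sqrt{J_\pi(\theta')}\big|\le C\|\theta-\theta'\|$ for every $\pi$.
\end{lem}

\begin{proof}
Write $\theta=(A,B)$, $\theta'=(A',B')$ and $\bar\theta^\pi=(H,H)$. The last pattern is also $\kappa'$-bounded. Direct calculation gives
\[
D(\theta'\|\bar\theta^\pi)=J_\pi(\theta)+D(\theta'\|\theta)+\frac N2\langle A'-A,H^{-1}-A^{-1}\rangle+\frac w2\langle B'-B,H^{-1}-B^{-1}\rangle .
\]
On $\kappa'$-bounded patterns, $D$ is comparable to the squared distance. By the Cauchy--Schwarz inequality, the last two terms sum to at most $C\|\theta'-\theta\|\sqrt{J_\pi(\theta)}$. Hence $J_\pi(\theta')\le(\sqrt{J_\pi(\theta)}+C\|\theta'-\theta\|)^2$. Now exchange $\theta$ and $\theta'$.
\end{proof}

\begin{lem}\label{lem:count}
Let $\Sigma_0,\Sigma_1$ be $\kappa$-bounded, and let the data in step 1 of Algorithm 1 have law $P_{(\Sigma_0,\Sigma_1)}$. With $\nu$ as in Eq.~\eqref{eq:nu}, every regular type $\theta$ of order at most $k$ satisfies
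\[
\E|\cL(\theta)|\le Cn^{6k}\,m(\theta)\,\max_\pi\prod_{V\in\pi}\Big(1\vee\frac{\nu(\theta_V)}{m(\theta_V)}\Big).
\]
\end{lem}

\begin{proof}
Put $I_\pi=D(\theta\,\|\bigoplus_{V\in\pi}\theta_V)$. Every pattern $\xi$ that is block diagonal along $\pi$ satisfies
\begin{equation}\label{eq:pyth}
D(\theta\|\xi)=I_\pi+\sum_{V\in\pi}D(\theta_V\|\xi_V).
\end{equation}
Applying this to the direct sum of the stationary patterns that attain the numbers $m(\theta_V)$, we obtain
\begin{equation}\label{eq:super}
m(\theta)\ge e^{-I_\pi}\prod_{V\in\pi}m(\theta_V).
\end{equation}

Given a tuple $U$, partition its positions according to the connected components of the links among its nodes. Call the partition $\pi$ and the resulting sub-tuples $U_V$. The pattern $\xi^U$ is entrywise within $n^{-3}$ of $\bigoplus_V\xi^{U_V}$. By Lemma \ref{lem:types}(a),(b) and Eq.~\eqref{eq:pyth},
\[
\PP(U\in\cL(\theta))\le4e^{-I_\pi}\prod_{V\in\pi}e^{-D(\theta_V\|\xi^{U_V})}.
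\]
Summing over $U$ gives $\E|\cL(\theta)|\le4\sum_\pi e^{-I_\pi}\prod_{V\in\pi}Z_V$, where $Z_V$ is the sum of $e^{-D(\theta_V\|\xi^{U'})}$ over all connected tuples $U'$ of length $|V|$.

Each node belongs to at most $Cn^{6|V|}$ such tuples. By Eq.~\eqref{eq:quiet}, the quiet ones contribute at most $Cn^{6|V|}m(\theta_V)$ to $Z_V$. Greedy coloring splits the active ones into at most $Cn^{6|V|}$ families of disjoint tuples, so they contribute at most $Cn^{6|V|}\nu(\theta_V)$. The lemma now follows from Eq.~\eqref{eq:super}.
\end{proof}

\section{Adding a block to a Poisson background}\label{app:B}

We first state the identity on which the lower bounds rest.

\begin{thm}[Last and Penrose {\cite[Theorem 1.1]{LP}}]\label{thm:LP}
Let $\Pi$ be a Poisson process with $\sigma$-finite intensity measure $\Lambda$ on an arbitrary measurable space, and let $\E G(\Pi)^2<\infty$. With $\nabla_yG(\Pi)=G(\Pi+\delta_y)-G(\Pi)$,
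\[
\var G(\Pi)=\sum_{q\ge1}\frac1{q!}\int\big(\E\,\nabla_{y_1}\cdots\nabla_{y_q}G(\Pi)\big)^2\,\Lambda(dy_1)\cdots\Lambda(dy_q).
\]
\end{thm}

Let Assumption \ref{as} hold. Let $\cT$ be the set of $\kappa'$-bounded types of order at most $2k$. It is closed under $\theta\mapsto\theta_V$, and $|\cT|\le n^C$. For $\theta=(A,B)$, let $\bar\theta=(M,M)$ with $M=(NA+wB)/n$. Let $\Pi$ be the Poisson process on $\bigsqcup_{r\le2k}\R^{n\times r}$ with intensity
\[
\Lambda=\mu\sum_{\theta\in\cT}P_{\bar\theta},\qquad\mu=\frac p{n|\cT|}.
\]
In words, we draw a Poisson($\mu$) number of blocks with pattern $\bar\theta$, independently for each $\theta\in\cT$. The \emph{background} $\eta$ is the multiset of all their columns. Clearly $\E|\eta|\le2kp/n$.

\begin{lem}\label{lem:key}
Let $F$ be a measurable function of finite multisets with $|F|\le1$, and let $\sigma^2=\var F(\eta)$. For $x\in\R^{n\times r}$, put
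\[
f(x)=\sum_{T\subset[r]}(-1)^{r-|T|}\,\E F(\eta+x_T).
\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every $\theta\in\cT$ satisfies $\displaystyle\int_{Q(\theta)}|f|\,dP_\theta\le\frac{n^C\sigma}{\sqrt{m(\theta)}}$.
\item Every $\kappa$-bounded pattern $\xi$ of order at most $2k$ satisfies $\displaystyle\int|f|\,dP_\xi\le n^C\{v(\xi)+1/p\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Denote the integral by $\epsilon(\theta)$. Let $\theta$ have order $r$, and let $\pi=\{V_1,\dots,V_q\}$ attain the maximum in $m(\theta)$. Put $G(\Pi)=F(\eta)$ and
\[
h(x)=\E\,\nabla_{x_{V_1}}\cdots\nabla_{x_{V_q}}G(\Pi).
\]
Let $d_i$ be the difference operator that adds the single column $x_i$ to a multiset. Adding the block $x_V$ to $\Pi$ adds all its columns to $\eta$. So $\nabla_{x_V}$ acts on $F$ as $\prod_{i\in V}(1+d_i)-1$, while $f(x_T)=\E\prod_{i\in T}d_iF(\eta)$. Multiplying out gives
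\begin{equation}\label{eq:tri}
h(x)=f(x)+\sum_{\substack{T\subsetneq[r]\\T\text{ meets every block of }\pi}}f(x_T).
\end{equation}

We first bound $h$. The density of $\Lambda^{\otimes q}$ at $(x_{V_1},\dots,x_{V_q})$ is at least $\mu^qg_{\bar\theta^\pi}(x)$. For $x\in Q(\theta)$, Lemma \ref{lem:types}(a) gives
\[
\mu^qg_{\bar\theta^\pi}(x)\ge\tfrac12\mu^qe^{-J_\pi(\theta)}g_\theta(x)\ge n^{-C}m(\theta)\,g_\theta(x).
\]
Keeping only the $q$th term in Theorem \ref{thm:LP}, we obtain $\int_{Q(\theta)}h^2\,dP_\theta\le n^C\sigma^2/m(\theta)$. Under $P_\theta$ the matrix $x_T$ has law $P_{\theta_T}$, and $x\in Q(\theta)$ implies $x_T\in Q(\theta_T)$. By Eq.~\eqref{eq:tri} and the Cauchy--Schwarz inequality,
\[
\epsilon(\theta)\le\frac{n^C\sigma}{\sqrt{m(\theta)}}+\sum_{\substack{T\subsetneq[r]\\T\text{ meets every block of }\pi}}\epsilon(\theta_T).
\]

If $T$ meets every block of $\pi$, then the restriction of $\pi$ to $T$ still has $q$ blocks. Since passing to a marginal does not increase divergence,
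\[
m(\theta_T)\ge p^qe^{-D(\theta_T\|(\bar\theta^\pi)_T)}\ge p^qe^{-D(\theta\|\bar\theta^\pi)}=m(\theta).
\]
Part (a) follows by induction on $r\le2k$. For $r=1$ the sum over $T$ is empty.

(b) Since $|f|\le4^k$ and $\sigma\le1$, part (a) gives $\epsilon(\theta)\le n^C/\sqrt{1\vee m(\theta)}$. By Lemma \ref{lem:types}(a),(c), summing over the types in $\cT$ of the same order as $\xi$,
\[
\int|f|\,dP_\xi\le\sum_\theta2e^{-D(\theta\|\xi)}\epsilon(\theta)+\frac{4^k}p\le n^C\Big\{v(\xi)+\frac1p\Big\}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AB} V. Avanesov and N. Buzun. Change-point detection in high-dimensional covariance structure. \emph{Electron. J. Stat.} 12, 2018.
\bibitem{BCLQ} Z. Bao, K. M. Cheong, Y. Li and J. Qiu. A spectral approach for online covariance change point detection. arXiv:2601.22602, 2026.
\bibitem{Bo} B. Bollob\'as. Threshold functions for small subgraphs. \emph{Math. Proc. Cambridge Philos. Soc.} 90, 1981.
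\bibitem{CLX} T. Cai, W. Liu and Y. Xia. Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. \emph{J. Amer. Statist. Assoc.} 108, 2013.
\bibitem{CW} T. Cai and Y. Wu. Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{CGQ} S. X. Chen, B. Guo and Y. Qiu. Multi-level thresholding test for high dimensional covariance matrices. arXiv:1910.13074, 2019.
\bibitem{CQZ} S. X. Chen, Y. Qiu and S. Zhang. Sharp optimality for high-dimensional covariance testing under sparse signals. \emph{Ann. Statist.} 51, 2023.
\bibitem{Cs} I. Csisz\'ar. The method of types. \emph{IEEE Trans. Inform. Theory} 44, 1998.
\bibitem{DJ} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 2004.
\bibitem{GNS} A. Gangrade, B. Nazer and V. Saligrama. Lower bounds for two-sample structural change detection in Ising and Gaussian models. arXiv:1710.10366, 2017.
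\bibitem{I} Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 1997.
\bibitem{KM} H. Keshavarz and G. Michailidis. Online detection of local abrupt changes in high-dimensional Gaussian graphical models. arXiv:2003.06961, 2020.
\bibitem{KMA} H. Keshavarz, G. Michailidis and Y. Atchad\'e. Sequential change-point detection in high-dimensional Gaussian graphical models. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{K} S. Kotekal. Statistical limits of sparse mixture detection. arXiv:2104.02507, 2021.
\bibitem{LPS} G. Last, G. Peccati and M. Schulte. Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization. \emph{Probab. Theory Related Fields} 165, 2016.
\bibitem{LP} G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields} 150, 2011.
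\bibitem{LL} L. Li and J. Li. Online change-point detection in high-dimensional covariance structure with application to dynamic networks. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{SchW} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 2022.
\bibitem{SGSW} A. Skeja, D. Guti\'errez Espinoza, F. Skerman and A. S. Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266, 2026.
\bibitem{SW} Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. \emph{Proc. STOC}, 2025.
\bibitem{WR} L. Wasserman and K. Roeder. High-dimensional variable selection. \emph{Ann. Statist.} 37, 2009.
\end{thebibliography}

\end{document}
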